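# Short Rank-Based Elicitation Schemes for Probabilities of Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya and Roth (2016) show that one incentivized ranking recovers the probabilities of $n$ mutually exclusive and exhaustive events to within $\epsilon$, whatever the respondent's attitude to risk. Their construction ranks about $n^2/\epsilon$ events. We ask how short the list can be when it is fixed in advance, is ranked without error, and must work for every belief. Within their scheme, the shortest list has length of order $n\sqrt{(\log n)/\epsilon}$. Among all rank-based scoring rules, the order is $n+\sqrt{n/\epsilon}$ if error is measured in total variation. In the sup norm it is $\min\{\epsilon^{-2},\,n+n^{1/4}/\sqrt\epsilon\}$, up to powers of $\log n$. Our schemes are proper for every expected utility maximizer with strictly increasing utility.

**Keywords.** Belief elicitation, rank order elicitation, scoring rule, plank problem.

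**JEL Codes.** C60, D81, D83.

## 1. Introduction

A survey respondent who cannot state the probability that a neighbor will repay a loan can often say which of two neighbors is more likely to repay. Bhattacharya and Roth (2016), henceforth BR, show that such judgments suffice to recover numerical beliefs. They intersect the events of interest with lotteries of known odds, ask for a ranking of the intersections, and pay according to the rank of the one that occurs. Their main theoretical result, Proposition 2, states that this rule is truthful under any attitude to risk and reveals $n$ probabilities summing to one to any precision $\epsilon$.

The cost is a long list. The proof uses about $n^2/\epsilon$ events, and BR leave open whether the lotteries can be chosen better. In this paper we determine how many events are needed. Throughout, the list is chosen before the interview, the respondent ranks it exactly, and the precision must hold for every belief.

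Our first result concerns BR's own scheme. With a different choice of lotteries, $O(n\sqrt{(\log n)/\epsilon})$ events suffice. The guarantee is also stronger, since it covers every union of the events of interest. No choice of lotteries improves this length by more than a constant factor, even if one asks only for BR's guarantee on the individual events.

Our second result allows the designer to list any events at all. For total variation, the shortest list has length of order $n+\sqrt{n/\epsilon}$. For the sup norm and $\epsilon\le n^{-1/2}$, it has length $n+n^{1/4}/\sqrt\epsilon$ up to powers of $\log n$; we do not close this logarithmic gap. We also settle the intermediate case in which objective lotteries may be listed but unions may not, and the case of distributions on a cube.

This paper belongs to the literature on elicitation that is robust to risk preferences, which includes Karni (2009) and Hossain and Okui (2013). Healy and Leo (2022) study the smallest experiment that classifies an agent within a given model. The closest quantitative work concerns recovering a vector from the order of linear measurements. Nguyen, Goyal, and Varshney (2011) observe in simulations that mean squared error decays like the inverse fourth power of the number of measurements. Pan, Xia, and Chan (2026) prove that ranking $\widetilde O(n+\sqrt{n/\epsilon})$ random measurements locates a fixed direction in $\mathbb R^n$ to angle $\epsilon$ with high probability. They also prove a lower bound that matches up to logarithms.

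The square root in $1/\epsilon$ is therefore known in Euclidean geometry, and our contribution is the dependence on $n$ for beliefs. Applied to the vector $(p,1)$, where $p$ is the belief, the Euclidean result gives $\widetilde O(n+\sqrt{n/\epsilon})$ events for the sup norm and $\widetilde O(n+n^{3/4}/\sqrt\epsilon)$ for total variation. Up to logarithms, we reduce the second term of each bound by a factor $n^{1/4}$ and show that no further reduction is possible. Our guarantees hold for all beliefs simultaneously.

Section 2 sets out the model and states the main theorem. Section 3 constructs the schemes, Section 4 proves the lower bounds, and Section 5 concludes. Appendix A contains the remaining proofs.

## 2. The Length of a Rank-Based Scoring Rule

Let $E_1,\dots,E_n$ be mutually exclusive and exhaustive events, which we call *outcomes*. The respondent's belief $p$ lies in the simplex $\Delta$ of probability vectors on $[n]=\{1,\dots,n\}$. A *list* of *length* $N$ consists of events $A_1,\dots,A_N$ determined by the outcome and by an independent randomizing device with known law. Each $f_k(p)\equiv\Pr(A_k)$ is thus a known linear function of $p$.

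A rank-based scoring rule fixes rewards $0\le a_1<\dots<a_N$. The respondent reports a permutation $\sigma$ and receives $a_j$ if $A_{\sigma(j)}$ occurs. The report is *truthful* if $f_{\sigma(1)}(p)\le\dots\le f_{\sigma(N)}(p)$. The rule is *proper* if the optimal reports are exactly the truthful ones, for every belief and every strictly increasing utility function $u$.

**Lemma 1** (BR, Lemma 1(i)). *A rank-based scoring rule for mutually exclusive events is proper.*

*Proof.* Expected utility is $u(0)+\sum_j f_{\sigma(j)}(p)\,(u(a_j)-u(0))$. Apply the rearrangement inequality. □

Call $p$ and $q$ *compatible* if no two listed events are ordered strictly one way under $p$ and strictly the other way under $q$. Equivalently, some report is truthful for both, as one sees by sorting on $f_k(p)+f_k(q)$. A list has *precision $\epsilon$* in a metric if compatible beliefs are always within distance $\epsilon$. Any belief consistent with a truthful report is then within $\epsilon$ of the truth. Conversely, no estimator can guarantee an error below half the distance between two compatible beliefs.[^1]

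We use the sup norm $\|p-q\|_\infty$, as BR do, and total variation $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The latter is the largest error on any union of outcomes, so it is at least the former.

A list is *relative* if every $f_k$ has the form $wp_i$ with $w>0$. This class contains BR's Scheme 2, even with lotteries that differ across outcomes. A list is *anchored* if every $f_k$ has this form or is constant on $\Delta$. This class contains BR's Scheme 1, which ranks the outcomes among weighted coin flips. An *unrestricted* list is any list.

**Theorem 1.** *Let $n\ge2$ and $0<\epsilon\le1/12$. Up to absolute constant factors, the least length of a list with precision $\epsilon$ is as follows.*

| Lists | Sup norm | Total variation |
|---|---|---|
| Relative | $n\sqrt{(\log n)/\epsilon}$ | $n\sqrt{(\log n)/\epsilon}$ |
| Anchored | $n+\sqrt{n/\epsilon}$ | $n+\sqrt{(n\log n)/\epsilon}$ |
| Unrestricted | $N_\infty$ | $n+\sqrt{n/\epsilon}$ |

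*Here, for absolute constants $c,C>0$,*
$$c\min\Big\{\frac1{\epsilon^2},\ n+\frac{n^{1/4}}{\sqrt{\epsilon\log n}}\Big\}\le N_\infty\le C\min\Big\{\frac{\log n}{\epsilon^2},\ n+\frac{n^{1/4}\log^2n}{\sqrt\epsilon}\Big\}.\tag{1}$$
*The upper bounds are attained by proper rules. The lower bounds hold whether or not the rule is proper.*

Propositions 1–4 give the upper bounds and Propositions 5–7 the lower bounds. Logarithms are natural unless a base is shown.

[^1]: This does not depend on how ties are broken. Move $p$ and $q$ slightly toward each other, then mix both with a sufficiently small amount of the same generic belief. The resulting beliefs order the listed events identically, including ties.

## 3. Eliciting Probabilities from Short Lists

A *pool* is a set $P\subseteq[n]$, and $p(P)\equiv\sum_{i\in P}p_i$. An *item* is a pair $(P,w)$ with weight $w>0$, and an *anchor* is an item with $P=[n]$. Given items $(P_k,w_k)$, construct mutually exclusive auxiliary events $R_k$, independent of the outcome, with probabilities proportional to $w_k$. List the events
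$$A_k=R_k\cap\bigcup_{i\in P_k}E_i.$$
They are mutually exclusive, so every scheme in this section is proper by Lemma 1. A truthful respondent ranks the numbers $w_kp(P_k)$. Merging several collections of items preserves the comparisons within each.

### 3.1. Comparisons to Explicit Probabilities

A few weights can generate many ratios. For instance, the ratios of $1,2,16,64$ include every power of two from $1/64$ to $64$. This is the classical idea of a difference basis (see Leech, 1956), which we use in an unbalanced form. A *grid* is a finite union of finite geometric progressions of positive numbers. If the progressions have $L_1,L_2,\dots$ terms, the grid has *cost* $\sum_s\sqrt{L_s}$.

**Lemma 2.** *For a grid $G$ of cost $\kappa$ and an integer $K\ge1$, there are sets of positive weights $W\ni1$ and $B$ such that*
$$|W|\le1+\kappa/\sqrt K,\qquad |B|\le2\kappa\sqrt K,\qquad G\subseteq\{b/w:b\in B,\ w\in W\}.$$

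*Proof.* For each progression $\{g\rho^j:0\le j<L\}$, let $m=\lceil\sqrt{L/K}\rceil$. Put $\rho^{-j}$ in $W$ for $0\le j<m$, and put $g\rho^{mj}$ in $B$ for $0\le j<\lceil L/m\rceil$. This adds at most $\sqrt{L/K}$ weights other than $1$ to $W$, and at most $2\sqrt{KL}$ weights to $B$. □

**Lemma 3.** *(i) For $0<\tau<H$, some grid of cost at most $6\sqrt{H/\tau}$ contains $H$ and cuts $[0,H]$ into intervals of length at most $\tau$.*

*(ii) For $0<\delta<1$, some grid of cost $O(\sqrt{(\log n)/\delta})$ has the following property. If no grid point lies strictly between $x,x'\in[0,1]$, then*
$$|x-x'|\le\delta(x+x'+1/n).\tag{2}$$

*Proof.* (i) For each integer $s\ge0$ with $2^{-s}H>\tau$, let $l_s=\lceil2^{-s}H/\tau\rceil$ and take the progression $\{2^{-s-j/l_s}H:0\le j\le l_s\}$. Its gaps are at most $2^{-s}H/l_s\le\tau$, and it has at most $3\cdot2^{-s}H/\tau$ terms. The least grid point is at most $\tau$. The cost bound follows from $\sqrt3\sum_{s\ge0}2^{-s/2}<6$.

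(ii) Use (i) with $H=1/n$ and $\tau=\delta/n$. Add a progression from $1/n$ to $1$ with $\lceil(\log n)/\delta\rceil$ steps, whose ratio is at most $e^\delta$. □

**Scheme A.** *Consider pools $P_1,\dots,P_K$ and a grid $G$ of cost $\kappa$.*

- *Construct $W$ and $B$ as in Lemma 2.*
- *List the items $(P_k,w)$ for all $k$ and all $w\in W$, and the anchors $([n],b)$ for $b\in B$.*

The length is at most $K+3\kappa\sqrt K$. Comparing $(P_k,w)$ with $([n],b)$ amounts to comparing $p(P_k)$ with $b/w$. Hence, for compatible $p$ and $q$, no grid point lies strictly between $p(P_k)$ and $q(P_k)$.

**Proposition 1.** *(i) For any $K$ pools and any $H,\tau>0$, there is a list of length at most $K+1+18\sqrt{KH/\tau}$ with the following property. If $p,q$ are compatible and one of these pools has $p(P)<H$, then $|p(P)-q(P)|\le\tau$.*

*(ii) Anchored lists attain precision $\epsilon$ with length $O(n+\sqrt{n/\epsilon})$ in the sup norm, and with length $O(n+\sqrt{(n\log n)/\epsilon})$ in total variation.*

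*Proof.* (i) If $\tau<H$, use Scheme A with the grid of Lemma 3(i). Otherwise list the pools with weight $1$ and one anchor with weight $H$.

(ii) Take the $n$ singletons as pools. For the sup norm, use the grid of Lemma 3(i) with $H=1$ and $\tau=\epsilon$. For total variation, use that of Lemma 3(ii) with $\delta=\epsilon/2$. Summing (2) gives $\|p-q\|_1\le3\delta$. □

We say that the list in (i) *measures* its pools with *range* $H$ and *resolution* $\tau$. The sup norm construction in (ii) does not use exclusivity of the $E_i$, so it also elicits the probabilities of $n$ arbitrarily correlated events.

### 3.2. Relative Comparisons Between Events

Without anchors, the most likely outcome can serve as the unit of measurement. The designer does not know which outcome that is, so every outcome receives both sets of weights.

**Scheme B.** *Consider the grid of Lemma 3(ii) with $\delta=\epsilon/3$.*

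- *Construct $W$ and $B$ as in Lemma 2 with $K=1$.*
- *List $(\{i\},w)$ for every $i\in[n]$ and $w\in W\cup B$.*

This is an instance of BR's Scheme 2. Only the probabilities of the auxiliary events have changed.

**Proposition 2.** *Scheme B has length $O(n\sqrt{(\log n)/\epsilon})$ and precision $\epsilon$ in total variation.*

*Proof.* The length is at most $n(1+3\kappa)$, where $\kappa$ is the cost of the grid. Suppose a report is truthful for both $p$ and $q$. Its highest-ranked item of weight $1$ identifies an outcome $i^*$ that is most likely under both. Put $x=p/p_{i^*}$ and $x'=q/q_{i^*}$. Let $X=\|x\|_1$ and $X'=\|x'\|_1$, and assume without loss of generality that $X\ge X'\ge1$.

No grid point lies strictly between $x_i$ and $x_i'$, so (2) gives $\|x-x'\|_1\le\delta(X+X'+1)\le3\delta X$. Therefore
$$\|p-q\|_1=\Big\|\frac xX-\frac{x'}{X'}\Big\|_1\le\frac{\|x-x'\|_1+|X-X'|}{X}\le6\delta=2\epsilon.\qquad\square$$

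### 3.3. Comparisons Involving Unions of Events

The logarithms above arise because each probability must be measured at every scale between $1/n$ and $1$. Yet only a few outcomes can have large probability, and pooling lets outcomes share the items that measure large values. We use expanding families of pools. These, and the sorting argument in the proof of Lemma 5, come from sparse recovery (Berinde, Gilbert, Indyk, Karloff, and Strauss, 2008). So does the plan of repeatedly halving the set of unresolved coordinates (see Porat and Strauss, 2012). The added difficulty here is that a pool whose probability exceeds its range is not measured.

**Lemma 4.** *Let $1\le k\le n$ be real and $0<\eta\le1/4$. There are $d=\lceil(2+\log(n/k))/\eta\rceil$ partitions of $[n]$, each into at most $\lceil2e^2k/\eta\rceil$ pools, such that every set $S$ with $|S|\le2k$ meets at least $(1-\eta)d|S|$ pools.*

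Pools from different partitions are counted separately. Below, $h_S$ is the restriction of a vector $h$ to $S$.

**Lemma 5.** *Take the pools of Lemma 4 and $\tau\ge0$. Suppose $h\in\mathbb R^n$ satisfies $|h(P)|\le\tau$ for all but at most $dk/16$ pools. Then every $U\subseteq[n]$ with $|U|\le k$ has a subset $U'$ with $|U'|\le k/2$ and*
$$\|h_{U\setminus U'}\|_1\le2k\tau+68\eta\|h\|_1.$$

Both lemmas are proved in Appendix A.

**Scheme C.** *For $j=0,\dots,\lfloor\log_2n\rfloor$, let $k_j=n2^{-j}$ and $\eta_j=1/(272(j+1)^2)$.*

- *Construct the pools of Lemma 4 for $(k_j,\eta_j)$.*
- *Measure them with range $H_j=16/k_j$ and resolution $\tau_j=\epsilon/(4k_j(j+1)^2)$.*
- *Merge the items for all $j$ into one list.*

**Proposition 3.** *For every $\epsilon>0$, Scheme C has length $O(n+\sqrt{n/\epsilon})$ and precision $\epsilon$ in total variation.*

*Proof.* Level $j$ has $O(n2^{-j}(j+1)^5)$ pools, and $H_j/\tau_j=64(j+1)^2/\epsilon$. By Proposition 1(i), it contributes
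$$O\big(n2^{-j}(j+1)^5+\sqrt{n/\epsilon}\;2^{-j/2}(j+1)^{7/2}\big)$$
items. Summing over $j$ gives the length.

Let $p,q$ be compatible and $h=p-q$. In each partition at level $j$, at most $k_j/16$ pools have $p(P)\ge H_j$. All other pools have $|h(P)|\le\tau_j$. Starting from $U_0=[n]$, Lemma 5 thus produces decreasing sets $U_j$ with $|U_j|\le n2^{-j}$. The set produced at the last level is empty. Since $\sum_j(j+1)^{-2}<2$,
$$\|h\|_1\le\sum_j\big(2k_j\tau_j+68\eta_j\|h\|_1\big)\le\epsilon+\tfrac12\|h\|_1.$$
Hence $\mathrm{TV}(p,q)\le\epsilon$. □

In the sup norm one can do better, by inferring $p_i$ from pools that *exclude* $i$. Such pools usually have small probability, however large $p_i$ is.

**Scheme D.** *Let $r=\lceil\frac12\log_2n\rceil$ and $Q=2^r$. Identify the field $\mathbb F_Q$ additively with the strings of $r$ bits.*

- *Assign distinct pairs $(x_i,y_i)\in\mathbb F_Q^2$ to the outcomes. For $a\in\mathbb F_Q$, the $a$-label of $i$ is $ax_i+a^2y_i$.*
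- *For each $t=1,\dots,r$ and each $a$, pool the outcomes by the first $t$ bits of their $a$-labels. For each $t$, measure these $Q2^t$ pools with range $8r2^{-t}$ and resolution $\epsilon/(2r)$.*
- *Merge these items with those of Scheme C for precision $\epsilon Q/16$.*

**Proposition 4.** *Scheme D has length $O(n+n^{1/4}(\log n)^2/\sqrt\epsilon)$ and precision $\epsilon$ in the sup norm. Another proper rule attains this precision with length $O(\epsilon^{-2}\log n)$.*

*Proof.* Level $t$ uses $O(Q2^t+r\sqrt{Q/\epsilon})$ items, and Scheme C uses $O(n+\sqrt{n/(\epsilon Q)})$. Since $\sqrt n\le Q<2\sqrt n$, the length is as stated.

Let $p,q$ be compatible and $h=p-q$, so that $\|h\|_1\le\epsilon Q/8$. Fix $i$. Let $P_{a,t}$ be the pool of outcomes whose $a$-label first differs from that of $i$ at bit $t$. Let $L_a$ be the set of other outcomes with the same $a$-label as $i$. The coordinates of $h$ sum to zero, so
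$$h_i=-h(L_a)-\sum_{t=1}^rh(P_{a,t}).\tag{3}$$
The difference between the labels of two outcomes is a polynomial in $a$ of degree one or two, and so takes each value at most twice. For uniformly random $a$, it follows that
$$\mathbb E\,p(P_{a,t})\le2^{1-t},\qquad \mathbb E\|h_{L_a}\|_1\le2\|h\|_1/Q\le\epsilon/4.$$
By Markov's inequality, some $P_{a,t}$ is out of range with probability at most $1/4$, and $\|h_{L_a}\|_1>\epsilon/2$ with probability at most $1/2$. Choose $a$ for which neither happens. Then (3) gives $|h_i|\le\epsilon$.

The second rule uses the standard incoherent measurements (see Nelson, Nguyen, and Woodruff, 2014). By Hoeffding's inequality and a union bound, there are $K=O(\epsilon^{-2}\log n)$ vectors $g^a\in\{-1,1\}^n$ with $|K^{-1}\sum_ag_i^ag_l^a|\le\epsilon/4$ for all $i\ne l$. Measure the pools $P_a=\{i:g_i^a=1\}$ with range $2$ and resolution $\epsilon/4$. This takes $O(\epsilon^{-2}\log n)$ items. For compatible beliefs, $|\langle g^a,h\rangle|=2|h(P_a)|\le\epsilon/2$. Moreover, $K^{-1}\sum_ag_i^a\langle g^a,h\rangle$ differs from $h_i$ by at most $\epsilon\|h\|_1/4\le\epsilon/2$. Thus $|h_i|\le\epsilon$. □

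## 4. Limits to Elicitation

Throughout this section, $n\ge2$ and $0<\epsilon\le1/12$.

### 4.1. How Short Can a List Without Unions Be?

**Proposition 5.** *There is an absolute constant $c>0$ such that the following hold.*

*(i) An anchored list with precision $\epsilon$ in the sup norm has $N\ge c(n+\sqrt{n/\epsilon})$.*

*(ii) A relative list with precision $\epsilon$ in the sup norm has $N\ge cn\sqrt{(\log n)/\epsilon}$.*

*(iii) An anchored list with precision $\epsilon$ in total variation has $N\ge c(n+\sqrt{(n\log n)/\epsilon})$.*

*Proof.* Let $m_i$ be the number of events *on* outcome $i$, meaning those with probability of the form $wp_i$. Put $\mu=2N/n$ and $I=\{i:m_i\le\mu\}$, so that $|I|\ge n/2$.

(i) Choose $i\ne j$ with $m_i+m_j\le\mu$. Along the segment of beliefs supported on $\{i,j\}$, two events can exchange order at no more than $(m_i+m_j)N$ points. Hence $(m_i+m_j)N+1\ge1/\epsilon$. This forces $m_i+m_j\ge1$, so $N\ge n/2$. It also gives $N^2\ge n/(4\epsilon)$.

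(ii) By (i), we may assume $n\ge64$. Let $\theta=7\epsilon<\log2$ and $R=\lfloor\log(n/8)/\theta\rfloor$, so that $R\ge(\log n)/(28\epsilon)$. It suffices to show that $R<2\mu^2$, so suppose otherwise.

Fix $i\in I$. For $j\in I\setminus\{i\}$, an event on $i$ ties with an event on $j$ at no more than $\mu^2$ values of $\log(p_i/p_j)$. Consider the $R$ intervals $(r\theta,(r+1)\theta)$ with $0\le r<R$. By averaging, one of them contains no such value for at least half of these $j$, hence for at least $n/8$ of them. For this $r$, choose a set $S$ of $k=\lfloor e^{r\theta}\rfloor\le n/8$ such outcomes.

Consider the beliefs with $p_i=x/(x+k)$ and $p_j=1/(x+k)$ for $j\in S$. As $\log x$ crosses the chosen interval, no two events exchange order. Throughout, $x/k\in[1,4]$, so
$$\frac{dp_i}{d\log x}=\frac{x/k}{(1+x/k)^2}\ge\frac4{25}.$$
The two endpoint beliefs are compatible, and their $i$th coordinates differ by at least $28\epsilon/25$. This is a contradiction.

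Part (iii) is proved in Appendix A. □

### 4.2. How Short Can Any List Be?

For total variation, the usual count of the regions cut out by hyperplanes is enough.

**Proposition 6.** *If $N<n$, some two compatible beliefs have disjoint supports. A list with precision $\epsilon$ in total variation has $N\ge\max\{n,\sqrt{n/(4e\epsilon)}\}$.*

*Proof.* The subspace
$$V=\Big\{h:\sum_ih_i=0,\ f_1(h)=\dots=f_N(h)\Big\}$$
has dimension at least $n-N$. For nonzero $h\in V$ with positive and negative parts $h^+$ and $h^-$, the beliefs $2h^\pm/\|h\|_1$ are compatible and have disjoint supports. This proves the first claim and the bound $N\ge n$.

Let $D=n-1$ and $M=\binom N2\ge D$. The hyperplanes $f_k=f_l$ cut $\Delta$ into at most $\sum_{j\le D}\binom Mj\le(eM/D)^D$ regions. Each region has diameter at most $\epsilon$, so it lies in a translate of $\epsilon(\Delta-\Delta)$. Rogers and Shephard (1957) show that $\mathrm{vol}(K-K)\le\binom{2D}D\mathrm{vol}(K)$ for every $D$-dimensional convex body $K$. Comparing volumes gives $1\le(4e\epsilon M/D)^D$, and the bound follows. □

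Volume does not capture the dependence on $n$ in the sup norm. We instead look for a segment that is long in one coordinate and crosses no hyperplane. The first step spreads out the normals of the hyperplanes. It is a constrained version of the transformation of Forster (2002). We write $\preceq$ for the positive semidefinite order.

**Lemma 6.** *Let $u_1,\dots,u_M\in\mathbb R^D$, where $M\ge D$ and any $D$ of the vectors are linearly independent. There is a symmetric positive definite matrix $T\preceq I$ with $\operatorname{tr}T^2\ge D/2$ such that the vectors $v_l=Tu_l/\|Tu_l\|_2$ satisfy $\sum_lv_lv_l^\top\preceq(2M/D)I$.*

The second step finds a point far from every hyperplane. The method of Bang (1951) finds such a point of small Euclidean norm, but that does not keep probabilities nonnegative. We need a bound on each coordinate that is fixed *before* the offsets of the hyperplanes are known. We obtain one from a version of Bang's extremal argument in which the weights vary with the point.

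**Lemma 7.** *Let $v_1,\dots,v_M\in\mathbb R^D$ be unit vectors with $\sum_lv_lv_l^\top\preceq\lambda I$. Let $w_1,\dots,w_D$ be a basis with $\sum_jw_jw_j^\top\preceq I$, and let $\delta\in[0,\infty)^M$. There is $m\in[0,\infty)^D$ with*
$$\|m\|_2\le23\sqrt\lambda\,\|\delta\|_2\log(16D)$$
*such that, for every $b\in\mathbb R^M$, some $y\in\mathbb R^D$ satisfies*
$$|\langle v_l,y\rangle-b_l|\ge\delta_l\ \text{ for all }l,\qquad|\langle w_j,y\rangle|\le m_j\ \text{ for all }j.$$

Both lemmas are proved in Appendix A.

**Proposition 7.** *(i) Let $\ell_1,\dots,\ell_M$ be affine functions on $\mathbb R^D$, where $M\ge D\ge1$. The set $\{x\ge0:\sum_jx_j\le1\}$ contains points $x^+,x^-$ with $\ell_l(x^+)\ell_l(x^-)\ge0$ for all $l$ and*
$$\|x^+-x^-\|_\infty\ge t\equiv\frac{\sqrt D}{96M\log(16D)}.$$
*(ii) The lower bound in (1) holds.*

*Proof.* (i) Write $\ell_l(x)=\langle u_l,x\rangle+\ell_l(0)$. By compactness, the conclusion is preserved under limits of the coefficients. We may therefore assume that any $D$ of the $u_l$ are independent. Take $T$ and $v_l$ from Lemma 6, and put $\lambda=2M/D$ and $w_j=Te_j$, where $e_j$ is the $j$th coordinate vector. Then $\sum_jw_jw_j^\top=T^2\preceq I$.

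Choose $i$ with $(T^2)_{ii}\ge1/2$, and set
$$h=tT^2e_i,\qquad\delta_l=t|\langle v_l,w_i\rangle|.$$
Then $h_i\ge t/2$, $\|h\|_2\le t$ and $\|\delta\|_2\le t\sqrt\lambda$. Take $m$ from Lemma 7 and define $z_j=m_j+|h_j|$. We have
$$\|z\|_1\le24\sqrt D\,\lambda t\log(16D)=1/2.$$
Only now do we choose the offsets. Put $b_l=-\ell_l(z)/\|Tu_l\|_2$, take $y$ from Lemma 7, and let $x^\pm=z+Ty\pm h$.

Since $(Ty)_j=\langle w_j,y\rangle$, we have $0\le x_j^\pm\le2z_j$, so both points lie in the required set. Furthermore,
$$\ell_l(x^\pm)=\|Tu_l\|_2\big(\langle v_l,y\rangle-b_l\pm t\langle v_l,w_i\rangle\big).$$
The product of these two numbers is nonnegative by the choice of $y$. Finally, $x_i^+-x_i^-=2h_i\ge t$.

(ii) Restrict attention to beliefs on $n'=\min\{n,\lfloor1/(2\epsilon^2)\rfloor\}$ outcomes. Suppose $N\le n'/2$. The subspace $V\subseteq\mathbb R^{n'}$ from the proof of Proposition 6 then has dimension at least $n'/2$. The orthogonal projection onto $V$ thus has a diagonal entry of at least $1/2$. The corresponding column $h\in V$ has $\|h\|_\infty\ge1/2$ and $\|h\|_1\le\sqrt{n'}$. The compatible beliefs $2h^\pm/\|h\|_1$ are at distance at least $1/\sqrt{n'}>\epsilon$, a contradiction.

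Hence $N>n'/2$, which finishes the proof if $n'<n$. If $n'=n$, use the first $D=n-1$ probabilities as coordinates. Apply (i) to the differences $f_k-f_l$, padded with zero functions so that $M=N^2\ge D$. This gives $N^2\ge\sqrt D/(96\epsilon\log(16D))$. Together with $N>n/2$, this is the claim. □

### 4.3. What About Continuous Distributions?

BR's Proposition 3 elicits a distribution on a compact set in the Prokhorov metric. The distance between $\mu$ and $\nu$ is the infimum of those $\epsilon$ for which $\mu(B)\le\nu(B^\epsilon)+\epsilon$ for all Borel sets $B$, where $B^\epsilon$ is the closed $\epsilon$-neighborhood of $B$. Our definitions of a list and its precision carry over directly.

**Proposition 8.** *Fix $D\ge1$. For distributions on $[0,1]^D$, the least length of a list with Prokhorov precision $\epsilon$ is of order $\epsilon^{-D}$, with constants depending only on $D$. A proper rule attains this order.*

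*Proof.* Partition the cube into $n=\lceil\sqrt D/\epsilon\rceil^D$ cells of diameter at most $\epsilon$, and apply Scheme C to the cells. Since $n\ge1/\epsilon$, the length is $O(n)$. Let $\mu,\nu$ be compatible, and let $U$ be the union of the cells meeting $B$. Then $\mu(B)\le\mu(U)\le\nu(U)+\epsilon\le\nu(B^\epsilon)+\epsilon$.

Conversely, the cube contains at least $(2\epsilon)^{-D}$ points at mutual distance at least $2\epsilon$. If the list has fewer events than there are points, Proposition 6 gives compatible distributions on disjoint sets of these points. Their Prokhorov distance is at least $2\epsilon$. □

## 5. Conclusion

A better choice of lotteries shortens the list in BR's main result from order $n^2/\epsilon$ to order $n\sqrt{(\log n)/\epsilon}$, which is the best their scheme allows. Anchors and unions shorten it further without any loss of robustness to risk preferences. Five of the six lengths in Theorem 1 are determined up to constants, and the sixth up to powers of $\log n$.

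The constants in Schemes C and D are large, so Schemes A and B are the natural candidates for use with few outcomes. Short lists also require the respondent to order events whose probabilities are very close. How the optimal length changes when she makes mistakes remains open.

## References

Bang, T. (1951): "A Solution of the 'Plank Problem'," *Proceedings of the American Mathematical Society*, 2, 990–993.

Berinde, R., A. Gilbert, P. Indyk, H. Karloff, and M. Strauss (2008): "Combining Geometry and Combinatorics: A Unified Approach to Sparse Signal Recovery," *Proceedings of the 46th Allerton Conference*.

Bhattacharya, V., and B. N. Roth (2016): "Rank-Based Elicitation Schemes for Relative Likelihoods of Events," Working paper, MIT.

Forster, J. (2002): "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences*, 65(4), 612–625.

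Healy, P. J., and G. Leo (2022): "Minimal Experiments," Working paper.

Hossain, T., and R. Okui (2013): "The Binarized Scoring Rule," *Review of Economic Studies*, 80(3), 984–1001.

Karni, E. (2009): "A Mechanism for Eliciting Probabilities," *Econometrica*, 77(2), 603–606.

Leech, J. (1956): "On the Representation of $1,2,\dots,n$ by Differences," *Journal of the London Mathematical Society*, 31, 160–169.

Nelson, J., H. L. Nguyen, and D. P. Woodruff (2014): "On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation," *Linear Algebra and its Applications*, 441, 152–167.

Nguyen, H. Q., V. K. Goyal, and L. R. Varshney (2011): "Frame Permutation Quantization," *Applied and Computational Harmonic Analysis*, 31(1), 74–97.

Pan, Z., Y. Xia, and C. S. Chan (2026): "When Do Rankings Beat Signs? Gradient Direction Recovery under Even Nuisance," arXiv:2611.26055.

Porat, E., and M. J. Strauss (2012): "Sublinear Time, Measurement-Optimal, Sparse Recovery For All," *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*.

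Rogers, C. A., and G. C. Shephard (1957): "The Difference Body of a Convex Body," *Archiv der Mathematik*, 8, 220–233.

## A. Omitted Proofs

### A.1. Proof of Lemma 4

Let $B=\lceil2e^2k/\eta\rceil$ and $L=2+\log(n/k)$. In each partition, assign the outcomes independently and uniformly to $B$ pools. Fix $S$ with $|S|=s\le2k$, and reveal its $ds$ assignments one at a time. Each lands in a pool already met with conditional probability at most $s/B$. With $r=\lceil\eta ds\rceil\ge Ls$, the probability of at least $r$ repeats is at most
$$\binom{ds}{r}\Big(\frac sB\Big)^r\le\Big(\frac{es}{\eta B}\Big)^r\le\Big(\frac s{2ek}\Big)^{Ls}\le\Big(\frac s{2e^2n}\Big)^s.$$
There are at most $(en/s)^s$ sets of size $s$. The total failure probability is therefore at most $\sum_{s\ge1}(2e)^{-s}<1$. □

### A.2. Proof of Lemma 5

Let $\theta=8\|h\|_1/k$ and $Z_0=\{i:|h_i|>\theta\}$, so that $|Z_0|\le k/8$. Starting from $Z=Z_0$, call a pool *spoiled* if it meets $Z$ or has $|h(P)|>\tau$. While some $i\notin Z$ lies in more than $d/2$ spoiled pools, add it to $Z$. Each addition spoils fewer than $d/2$ new pools.

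We claim that $|Z|\le k/2$ throughout. Otherwise let $s$ be its first size above $k/2$, so that $s\le2k$. At that moment the number of spoiled pools is at most
$$\frac{dk}{16}+d|Z_0|+\frac d2(s-|Z_0|)\le\frac{dk}8+\frac{ds}2<\frac{3ds}4,$$
contradicting Lemma 4. For the final $Z$, put $U'=U\cap Z$ and $T=U\setminus Z$.

Consider the pairs $(i,P)$ with $i\in T\cap P$ and $P$ unspoiled. The sum of $|h_i|$ over these pairs is at least $\frac d2\|h_T\|_1$. By expansion, $\sum_P(|P\cap T|-1)_+\le\eta dk$. Hence at most $2\eta dk$ pairs have $|P\cap T|\ge2$, and they contribute at most $2\eta dk\theta=16\eta d\|h\|_1$.

Each remaining pair satisfies $|h_i|\le\tau+\sum_{l\in P\setminus(T\cup Z)}|h_l|$, and these pairs involve distinct pools. Together they contribute at most $dk\tau+Y$, where
$$Y=\sum_{l\notin T\cup Z}g_l|h_l|$$
and $g_l$ is the number of pools that contain $l$ and meet $T$.

Sort the outcomes outside $T\cup Z$ by decreasing $|h_l|$. Split them into consecutive blocks $Q_1,Q_2,\dots$ of size $\lfloor k\rfloor$, the last possibly smaller. The set $T\cup Q_r$ meets at most $d|T|+d|Q_r|-\sum_{l\in Q_r}g_l$ pools, so expansion gives $\sum_{l\in Q_r}g_l\le2\eta d\lfloor k\rfloor$. We have $|h_l|\le\theta$ on $Q_1$, and $|h_l|\le\|h_{Q_{r-1}}\|_1/\lfloor k\rfloor$ on each later block $Q_r$. Thus
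$$Y\le2\eta d(k\theta+\|h\|_1)=18\eta d\|h\|_1.$$
Altogether, $\frac d2\|h_T\|_1\le dk\tau+34\eta d\|h\|_1$. □

### A.3. Proof of Proposition 5(iii)

Keep $\mu$ and $I$ from the main text. By part (i), we may assume $n\ge16$, and it suffices to prove that $N^2>nAR/32$, where $A=\lfloor\frac14\log_2n\rfloor$ and $R=\lfloor1/(4\epsilon)\rfloor$. Suppose that $N^2\le nAR/32$.

Cut $[1/3,2/3]$ into $R$ equal intervals. A *window* is a pair $(k,J)$, where $k\in\{1,2,4,\dots,2^{A-1}\}$ and $J$ is the interior of one of these intervals. An outcome $j\in I$ *blocks* the window if an event on $j$ ties with an event of constant probability at $p_j=t/k$ or $p_j=(1-t)/k$, for some $t\in J$. The intervals $J/k$ are disjoint across windows, as are the intervals $(1-J)/k$. Each $j$ therefore blocks at most $2\mu N$ windows.

An ordered pair of distinct outcomes $j,j'\in I$ *blocks* the window if an event on $j$ ties with an event on $j'$ at $p_j/p_{j'}=t/(1-t)$, for some $t\in J$. Each pair blocks at most $\mu^2A$ windows.

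Write $\alpha|I|$ and $\beta|I|^2$ for the numbers of outcomes and pairs that block a window. Over the $AR$ windows, $\alpha$ averages at most $2\mu N/(AR)\le1/8$, and $\beta$ averages at most $\mu^2/R\le A/(8n)$. Choose a window with $\alpha+n\beta/A\le1/4$. The set $I'\subseteq I$ of outcomes that do not block it satisfies $|I'|\ge3|I|/4\ge2k$ and $|I'|(|I'|-1)\ge|I|^2/4$.

Draw disjoint sets $S,S'\subseteq I'$ of size $k$ uniformly at random. Since $k\le n^{1/4}/2$, the expected number of blocking pairs in $S\times S'$ is at most
$$4\beta k^2\le Ak^2/n\le A/(4\sqrt n)<1.$$
Fix $S$ and $S'$ with no blocking pair. Give probability $t/k$ to each outcome in $S$ and $(1-t)/k$ to each outcome in $S'$. As $t$ crosses $J$, no two events exchange order. The endpoint beliefs are thus compatible, but their total variation distance is $1/(3R)>\epsilon$. This is a contradiction. □

### A.4. Proof of Lemma 6

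Normalize the $u_l$ to unit length and let $\lambda=2M/D$. We minimize
$$F(S)=\sum_l\log(u_l^\top Su_l)-\lambda\log\det S$$
over symmetric positive definite $S\preceq I$.

First we show that the minimum is attained. By independence and compactness, there is $\gamma>0$ such that any subspace of dimension $k<D$ is within distance less than $\gamma$ of at most $k$ of the $u_l$. Let $s_1\le\dots\le s_D$ be the eigenvalues of $S$. Considering the span of the first $k-1$ eigenvectors shows that the $k$th smallest of the numbers $u_l^\top Su_l$ is at least $\gamma^2s_k$, for $k\le D$. Since $\log s_D\ge D^{-1}\log\det S$,
$$F(S)\ge2M\log\gamma+(1-\lambda)\log\det S+(M-D)\log s_D\ge2M\log\gamma-\frac MD\log\det S.$$
The sublevel sets of $F$ are therefore compact.

Let $S$ be a minimizer and $T=S^{1/2}$. If $S+\tau TXT$ is feasible for all small $\tau>0$, differentiation gives
$$\sum_lv_l^\top Xv_l\ge\lambda\operatorname{tr}X.$$
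Taking $X=-zz^\top$ for arbitrary $z$ gives $\sum_lv_lv_l^\top\preceq\lambda I$. The choice $X=I-S$ is also feasible, because $s+\tau s(1-s)\le1$ for $s,\tau\in[0,1]$. It gives $\lambda\operatorname{tr}(I-S)\le M$, that is, $\operatorname{tr}S\ge D/2$. □

### A.5. Proof of Lemma 7

Discard the indices with $\delta_l=0$. If none remain, take $m=0$ and $y=0$. Note that $\lambda\ge1$, and put $\rho=16\lambda$.

*The weights.* Define $A_{kj}$ by the linear system
$$A_{kj}=8\Big(\langle v_k,w_j\rangle^2+\frac1D\Big)+\frac8\rho\sum_l\langle v_k,v_l\rangle^2A_{lj}.\tag{4}$$
The nonnegative matrix with entries $(8/\rho)\langle v_k,v_l\rangle^2$ has row sums at most $1/2$, so the Neumann series gives a positive solution. Summing (4) over $j$ and maximizing over $k$ shows that $\sum_jA_{kj}\le32$. Define $a_j>0$ by $a_j^2=\rho\sum_l\delta_l^2A_{lj}$. Then
$$a_j^2\ge8\rho\|\delta\|_2^2/D,\qquad\sum_ja_j^2\le32\rho\|\delta\|_2^2.\tag{5}$$
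Set $m_j=a_j\log(16D)$. This vector does not depend on $b$, and it has the required norm because $\sqrt{512}<23$.

*The potential.* Given $b$, let $\varphi(x)=(1-|x|)_+^2$ and define
$$\varphi_l(y)=\varphi\Big(\frac{\langle v_l,y\rangle-b_l}{\rho\delta_l}\Big),\qquad c_j(y)=\cosh\frac{\langle w_j,y\rangle}{a_j},$$
$$\Phi(y)=\sum_jc_j(y)\Big(a_j^2+\rho\sum_l\delta_l^2A_{lj}\varphi_l(y)\Big).$$
The function $\Phi$ is continuous, and it tends to infinity with $\|y\|_2$ because the $w_j$ form a basis. Let $y$ be a minimizer. Then $a_j^2c_j(y)\le\Phi(0)\le2\sum_ia_i^2$, so (5) gives $c_j(y)\le8D$. Hence $|\langle w_j,y\rangle|\le m_j$.

*The minimizer is far from each hyperplane.* Suppose that $|\langle v_k,y\rangle-b_k|<\delta_k$ for some $k$. Put $s=2\delta_k$, and for any function $g$ write
$$\mathcal Dg=g(y+sv_k)+g(y-sv_k)-2g(y).$$
Minimality gives $\mathcal D\Phi\ge0$. Let
$$\alpha_j=\frac{s\langle v_k,w_j\rangle}{a_j},\qquad\beta_l=\frac{s\langle v_k,v_l\rangle}{\rho\delta_l}.$$
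By (4), $a_j^2\ge8\rho\delta_k^2\langle v_k,w_j\rangle^2$, so $|\alpha_j|\le1$. Consequently $1\le\cosh\alpha_j\le1+\alpha_j^2\le2$ and $|\sinh\alpha_j|\le2|\alpha_j|$. In particular, $\mathcal Dc_j\le2\alpha_j^2c_j(y)$.

The function $\varphi$ takes values in $[0,1]$ and is $2$-Lipschitz, and $\varphi(x)-x^2$ is concave. Concavity gives $\mathcal D\varphi_l\le2\beta_l^2$ for every $l$. For $l=k$, the kink of $\varphi$ at zero gives more. The argument $x$ of $\varphi$ at $y$ satisfies $|x|<1/\rho$, while $\beta_k=2/\rho$. All three arguments thus lie in $[-1,1]$, and
$$\mathcal D\varphi_k=2\beta_k^2-4(\beta_k-|x|)\le2\beta_k^2-4/\rho.$$
The addition formula for $\cosh$, together with $|\sinh|\le\cosh$, now yields
$$\begin{aligned}\mathcal D(c_j\varphi_l)&\le c_j(y)\Big[\cosh\alpha_j\;\mathcal D\varphi_l+2(\cosh\alpha_j-1)\varphi_l(y)+4|\beta_l|\,|\sinh\alpha_j|\Big]\\&\le c_j(y)\Big[6\alpha_j^2+8\beta_l^2-\frac4\rho\mathbb 1_{l=k}\Big].\end{aligned}$$
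Sum these bounds with the coefficients in $\Phi$. Using the definition of $a_j$ and then (4), we obtain
$$\mathcal D\Phi\le s^2\sum_jc_j(y)\Big[8\langle v_k,w_j\rangle^2+\frac8\rho\sum_l\langle v_k,v_l\rangle^2A_{lj}-A_{kj}\Big]=-\frac{8s^2}D\sum_jc_j(y)<0.$$
This contradiction shows that $|\langle v_k,y\rangle-b_k|\ge\delta_k$ for every $k$. □
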